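\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\tilde O}
\newcommand{\rmax}{r_{\max}}

\title{Faster Approximation Schemes for Deterministic Constrained Policies, with a Tight Bound for General Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McMahan (2024) gave a fully polynomial-time approximation scheme for deterministic policies in Markov decision processes with a time-space recursive (TSR) constraint. With horizon $H$, $S$ states, $A$ actions and rewards in $[-1,1]$, its fastest version takes $O(H^5S^4A/\epsilon^2)$ time. We lower this to $O(H^{4.5}S^3A/\epsilon^2)$. We prove unconditionally that the new bound is optimal in all four parameters among deterministic algorithms that access the criterion by evaluating it. We then go below this barrier for the three classical criteria. Expectation constraints take $\tO(H^2S^2A/\epsilon+H^3SA/\epsilon^2)$ time. Almost sure and anytime constraints take $\tO(H^3S^2A/\epsilon)$ time, and $\tO(H^{2.5}S^2A/\epsilon)$ time if the costs are polynomially bounded integers. We also speed up the relative-error scheme. Every policy we return satisfies the constraint exactly.
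\end{abstract}

\section{Introduction}

Applications of constrained reinforcement learning often call for a policy that uses no randomness and respects its budget without any tolerance. Finding the best such policy is NP-hard~\cite{Feinberg,MZ}. McMahan~\cite{M24} showed that the problem nevertheless has a fully polynomial-time approximation scheme (FPTAS) whenever the cost criterion is time-space recursive (TSR). This class contains expectation, almost sure and anytime constraints. The running time is a polynomial of high degree, and the first open problem in~\cite{M24} asks whether it can be reduced.

Formally, we are given a constrained Markov decision process (cMDP), a cost criterion $C$ and a budget $B$. We seek a deterministic policy $\pi$ of nearly maximum value $V^\pi$ subject to $C^\pi\le B$. This paper asks:
\begin{quote}
\emph{How much time is needed to find a near-optimal deterministic policy that is exactly feasible?}
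\end{quote}

The difficulty is the accumulation of rounding errors. Exact feasibility suggests rounding values and leaving costs alone. A dynamic program then rounds once per time step and successor state, so its grid must be $HS$ times finer than the target accuracy. Combining two tables takes quadratic time, which turns this into an overhead of $H^2S^2$.

\paragraph{Past Work.} The main theorems of~\cite{M24} give additive error $\epsilon$ in $O(H^7S^5A\rmax^3/\epsilon^3)$ time and relative error $\epsilon$ in $O(H^7S^5AL^3/\epsilon^3)$ time. Here $\rmax$ bounds the rewards and $L$ is a logarithm of the range of the data. The appendix of that paper improves both bounds to those in the first row of Table~\ref{tab}, which are the best we know of. Other approximation schemes restrict the transitions~\cite{Khonji} or allow the budget to be exceeded~\cite{MZ,M25}. In particular, the later work~\cite{M25} treats several constraints at once, but with a bicriteria guarantee.

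\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lll}
\hline
Criterion & Additive error ($\rmax=1$) & Relative error\\
\hline
Any TSR~\cite{M24} & $O(H^5S^4A/\epsilon^2)$ & $O(H^5S^4AL^2/\epsilon^2)$\\
\hline
Any TSR (Theorems~\ref{thm:add},~\ref{thm:rel}) & $O(H^{4.5}S^3A/\epsilon^2)$ & $\tO(H^4S^3AL/\epsilon^2)$\\
\quad oracle lower bound (Theorem~\ref{thm:lower}) & $\Omega(H^{4.5}S^3A/\epsilon^2)$ & \\
Expectation (Theorem~\ref{thm:exp}) & $\tO(H^2S^2A/\epsilon+H^3SA/\epsilon^2)$ & as for any TSR\\
Almost sure, anytime (Theorem~\ref{thm:as}) & $\tO(H^3S^2A/\epsilon)$ & $\tO(H^3S^2AL/\epsilon)$\\
\quad polynomially bounded integer costs & $\tO(H^{2.5}S^2A/\epsilon)$ & $\tO(H^{2.5}S^2AL/\epsilon)$\\
\hline
\end{tabular}
\caption{Time to compute an exactly feasible, near-optimal deterministic policy.}\label{tab}
\end{table}

\paragraph{Our Contributions.} We give a faster FPTAS for every TSR criterion, and a matching lower bound for deterministic additive schemes that treat the criterion as an oracle. The algorithm lets the rounding error of a step grow with the variance of the successor values, and these variances have a bounded expected sum. The lower bound shows that the resulting exponent $4.5$ is the true one.

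We then use the structure of the classical criteria to beat the lower bound. For expectation constraints we let the dynamic program randomize between options of nearly equal value, and we remove this randomness afterwards. The $1/\epsilon^2$ term shrinks by a factor of $H^2S^3$ compared with~\cite{M24}, up to logarithms. For almost sure and anytime constraints the dependence on $1/\epsilon$ becomes linear. With integer costs we interpolate instead of rounding, which halves the exponents of $H$, $S$ and $1/\epsilon$ in the previous bound.

\subsection{Related Work}

\paragraph{Constrained RL.} Tables indexed by value demands, and the inner dynamic program over successor states, come from~\cite{M24}. Solving the randomized problem by mixing two Lagrangian-optimal policies is classical~\cite{Altman}. The law of total variance is a standard tool in sample complexity~\cite{AMK}. We use it to choose grids.

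\paragraph{Knapsack Approximation.} Merging rounded tables along a binary tree, and fast convolution with convex sequences~\cite{SMAWK}, are established knapsack techniques; see Chan~\cite{Chan}. Knapsack itself can now be approximated at the cost of one $(\min,+)$-convolution~\cite{CLMZ}, which is subquadratic~\cite{AVW}. That reduction exchanges independent items and does not treat the nested decisions of an MDP. Our removal of randomness applies the Shapley--Folkman argument~\cite{Starr} repeatedly, along a heavy--light decomposition~\cite{ST}.

\paragraph{Approximate Dynamic Programming.} Approximating monotone functions by step functions underlies~\cite{Halman,GKM}, and our bound for almost sure and anytime constraints with arbitrary costs is an application of that idea. Reading interpolation as mean-zero noise is standard in numerical control~\cite{KD}, and Dyer~\cite{Dyer} used randomized rounding to save a square root in knapsack counting. Our policy follows a pessimistic estimator in the sense of Raghavan~\cite{Raghavan}. The divide-and-conquer over Lagrange multipliers in Lemma~\ref{lem:relax} adapts a technique for offline incremental shortest paths~\cite{GK,MMNNS}.

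\section{Setting and Cost Criteria}\label{sec:setting}

In this section, we fix notation and recall the criteria of~\cite{M24}.

\paragraph{Constrained MDPs.} A cMDP has states $[S]$, actions $[A]$, horizon $H$ and initial state $s_0$. Playing $a$ in state $s$ at time $h$ gives reward $r_h(s,a)\in\mathbb R$ and cost $c_h(s,a)\in\mathbb R$, and leads to state $t$ with probability $P_h(t\mid s,a)$. When $(h,s,a)$ is clear we write $r$, $c$ and $p_t$. A deterministic policy maps histories to actions, and its value is its expected total reward. We write $V^*$ for the largest value of a deterministic policy of cost at most $B$.

Let $\rmax=\max|r_h(s,a)|>0$. For nonnegative rewards, let $r_{\min}$ and $p_{\min}$ be the least positive reward and probability, and put $L=\log_2(2\rmax/(r_{\min}p_{\min}))$.

\begin{definition}[TSR~\cite{M24}]\label{def:tsr}
A TSR criterion is given by two functions $\alpha,\beta$. The cost at time $H+1$ is $0$. If a policy plays $a$ at $(h,s)$ and its continuation from successor $t$ costs $z_t$, then its cost is $F(z_1,\dots,z_S)=c+g(1)$, where
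\[
g(S+1)=0,\qquad g(t)=\alpha\big(\beta(p_t,z_t),\,g(t+1)\big).
\]
The functions $\alpha$ and $F$ are nondecreasing in each argument, and $\alpha(\beta(0,\cdot),y)=y$.
\end{definition}

Expectation constraints have $F=c+\sum_tp_tz_t$. Almost sure constraints bound the total cost of every possible trajectory, and anytime constraints bound each of its partial sums. These two have $F=c+\psi(\max_{t:p_t>0}z_t)$, with $\psi(y)=y$ and $\psi(y)=\max(0,y)$ respectively~\cite{M24}.

\paragraph{Attainable Pairs.} Let $\cF_h(s)$ be the set of (value, cost) pairs of deterministic policies started in $s$ at time $h$. A policy chooses its continuations independently. Hence $\cF_{H+1}(s)=\{(0,0)\}$, and $\cF_h(s)$ consists of the pairs
\begin{equation}\tag{AP}\label{eq:ap}
(V,Z)=\Big(r+\sum_tp_tV_t,\ F(Z_1,\dots,Z_S)\Big),\qquad a\in[A],\quad (V_t,Z_t)\in\cF_{h+1}(t).
\end{equation}

\paragraph{Objective.} A scheme must either correctly report infeasibility or return a deterministic $\pi$ with $C^\pi\le B$. An \emph{additive scheme} takes $0<\epsilon\le\rmax$ and guarantees $V^\pi\ge V^*-\epsilon$. A \emph{relative scheme} takes nonnegative rewards and $0<\epsilon\le1$, and guarantees $V^\pi\ge(1-\epsilon)V^*$.

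Our additive schemes first \emph{normalize} the instance by replacing $r$ with $(r+\rmax)/(2H\rmax)$. Rewards then lie in $[0,1/H]$, values lie in $[0,1]$, and the target accuracy is $\bar\epsilon=\epsilon/(2H\rmax)$.

As in~\cite{M24}, arithmetic operations, rounding and evaluations of $\alpha,\beta$ take unit time. The notation $\tO$ hides factors polylogarithmic in the input length and the inverse (normalized) accuracy. All our algorithms are deterministic.

\section{Variance-Adaptive Rounding}\label{sec:tsr}

In this section, we speed up the FPTAS for arbitrary TSR criteria. If the values demanded of the successors are close together, only a small region must be searched. If they are far apart, the step uses up much of the total variance, and we can afford a coarse grid.

\paragraph{Frames.} The algorithm guesses the mean and the spread of the demands. Let $\delta$ be the largest power of two with $\delta\le\bar\epsilon/37$.

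\begin{definition}[Frames]
Let $\sigma_0$ be the largest power of two with $\sigma_0^2\le1/H$. The \emph{scales} are $1,\frac12,\dots,\sigma_0$, and $\cG=\delta\sigma_0^2\Z\cap[-1,1]$. A \emph{frame} is a scale $\sigma$ together with a center $m\in\sigma\Z\cap[-1,1]$. Its demands and partial sums are
\[
\cD=\bigcup_{\text{scales }\rho\ge\sigma}\big\{d\in\delta\rho^2\Z\cap[-1,1]:|d-m|\le3\rho\big\}\subseteq\cG,
\qquad
\cU=\frac{\delta\sigma^2}{S}\Z\cap[-2\sigma,2\sigma].
\]
\end{definition}

\begin{algo}[Framed Bellman Updates]\label{alg:tsr}
For $v\in\cG$, set $T_{H+1}(s,v)=0$ if $v\le0$ and $\infty$ otherwise. For $h=H,\dots,1$ and each state $s$, do the following.
\begin{enumerate}
\item For each action and frame, set $G(S+1,0)=0$ and all other $G(t,u)=\infty$. For $t=S,\dots,1$, try every $u\in\cU$ and $d\in\cD$ for which $G(t+1,u)$ and $T_{h+1}(t,d)$ are finite. Round $u+p_t(d-m)$ down to a multiple $u'$ of $\delta\sigma^2/S$. If $u'\in\cU$, update
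\[
G(t,u')\gets\min\big\{G(t,u'),\ \alpha\big(\beta(p_t,T_{h+1}(t,d)),G(t+1,u)\big)\big\}.
\]
Each finite $G(1,u)$ gives a \emph{candidate} with value $r+m+u$ and cost $c+G(1,u)$.
\item For $v\in\cG$, let $T_h(s,v)$ be the least cost of a candidate of value at least $v$, or $\infty$ if there is none.
\end{enumerate}
Take the largest $v$ with $T_1(s_0,v)\le B$, and return the policy that follows the stored minimizers from that entry. If there is no such $v$, report infeasibility.
\end{algo}

\paragraph{Charging Errors to Variance.} One update loses an amount proportional to the variance of its targets, plus a small fixed term.

\begin{lemma}[One Step]\label{lem:step}
Fix $(h,s,a)$. Let $w_1,\dots,w_S\in[-1,1]$ have mean $\bar w$ and variance $\nu$ under $(p_t)$. Let $Z_t\in\mathbb R$ satisfy $T_{h+1}(t,d)\le Z_t$ for all $d\in\cG$ with $d\le w_t$. Then some candidate has cost at most $F(Z_1,\dots,Z_S)$ and value at least $r+\bar w-16\delta\nu-4\delta/H$.
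\end{lemma}

A slightly convex change of variable absorbs the variance term. Let $\phi(V)=V-16\delta(2V-V^2)$ and $e_h=4\delta(H+1-h)/H$.

\begin{lemma}[Total Error]\label{lem:total}
If $(V,Z)\in\cF_h(s)$, then $T_h(s,v)\le Z$ for all $v\in\cG$ with $v\le\phi(V)-e_h$.
\end{lemma}

\begin{theorem}[Additive Scheme]\label{thm:add}
For every TSR criterion, Algorithm~\ref{alg:tsr} is an additive scheme with running time $O(H^{4.5}S^3A\rmax^2/\epsilon^2)$.
\end{theorem}

\paragraph{Relative Error.} For relative error we use two geometric grids, a coarse one for demands and a fine one for partial sums. We only add numbers of comparable size.

\begin{theorem}[Relative Scheme]\label{thm:rel}
Every TSR criterion has a relative scheme with running time $\tO(H^4S^3AL/\epsilon^2)$.
\end{theorem}

\section{A Matching Lower Bound}\label{sec:lower}

In this section, we show that Theorem~\ref{thm:add} is optimal for deterministic algorithms that use only the TSR property.

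\paragraph{Oracle Schemes.} An \emph{oracle scheme} is a deterministic additive scheme that is correct for all $\alpha,\beta$ satisfying Definition~\ref{def:tsr}. It knows the cMDP, $B$ and $\beta$, but learns about $\alpha$ only by evaluating it. The returned policy makes no further evaluations. Algorithm~\ref{alg:tsr} and the additive schemes of~\cite{M24} are of this kind.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are constants $c_0>0$ and $H_0$ with the following property. Let $H\ge H_0$, $S\ge5$, $A\ge2$ and $2^{-H/4}\le\epsilon\le\min\{1,H^{1.5}/S\}$. Then every oracle scheme evaluates $\alpha$ at least $c_0H^{4.5}S^3A/\epsilon^2$ times on some instance with these parameters and $\rmax=1$.
\end{theorem}

\paragraph{Hidden Discounts.} We use a resisting oracle, as in Lipschitz optimization~\cite{NY}. It answers as if $\alpha$ were addition, and afterwards lowers $\alpha$ slightly away from the queried points. A policy whose budget performs a random walk with steps of size $\Theta(\sqrt H)$ collects many of these discounts. After normalization, this step size is the scale $\sigma_0$ that dominates the running time of Algorithm~\ref{alg:tsr}.

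\section{Expectation Constraints}\label{sec:exp}

In this section, we exploit the linearity of expected cost. We solve a problem with a little randomization and then convert its solution into a deterministic policy.

\paragraph{Preprocessing.} Normalize the rewards, and compute the least cost $C^{\min}_h(s)$ from every $(h,s)$ by backward induction. Replace $c$ with $c+\sum_tp_tC^{\min}_{h+1}(t)-C^{\min}_h(s)$, and $B$ with $B-C^{\min}_1(s_0)$. By telescoping, the feasible policies are unchanged. Now all costs are nonnegative, every $(h,s)$ has an action of cost zero, and the instance is feasible exactly when $B\ge0$. We may assume that $B\ge0$ and that some cost is positive. Fix a parameter $\delta\in(0,1/2]$.

\paragraph{Tables.} A pair $(v,z)$ \emph{dominates} $(v',z')$ if $v\ge v'$ and $z\le z'$. A set $X$ \emph{covers} $Y$ \emph{with loss} $e$ if, for every $(v,z)\in Y$, some pair of $X$ dominates $(v-e,z)$. Let $\cK_h(s)$ be the set of pairs dominated by a point of the convex hull of $\cF_h(s)$.

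A \emph{table} is a nonempty list of pairs with nonnegative, increasing, equally spaced values and nondecreasing costs. Scaled or translated tables are stored implicitly. To \emph{resample} a table with step $\gamma$, give each of the values $0,\gamma,2\gamma,\dots$ the cost of the first entry whose value is at least as large, for as long as one exists. This takes constant time per new entry. The result covers the old table with loss $\gamma$, and each new entry is dominated by an old one.

The fully randomized problem can be solved at all $(h,s)$ without accumulating error over time.

\begin{lemma}[Relaxed Tables]\label{lem:relax}
In $\tO(HS^2A/\delta+HS/\delta^2)$ time one can compute, for all $(h,s)$, a table contained in $\cK_h(s)$ that covers $\cF_h(s)$ with loss $e^*=\tO(\delta)$.
\end{lemma}

\paragraph{Windowed Merging.} Histories of large probability need a more faithful treatment. For them we convexify only within windows of value-width $\delta$.

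\begin{definition}[Merge]
Let $X,Y$ be tables and $0<\gamma\le\delta$. Resample both with step $\gamma$, and write $X[j],Y[j]$ for the costs at value $j\gamma$. Cut the indices of $Y$ into windows of $\lfloor\delta/\gamma\rfloor$ consecutive indices, the last possibly shorter. Let $\tilde Y$ be the lower convex envelope of $Y$ within each window. The table $\mathrm{Merge}(X,Y,\gamma)$ has cost $\min_{j+j'\ge i}(X[j]+\tilde Y[j'])$ at value $i\gamma$, for each $i\ge0$ for which such $j,j'$ exist.
\end{definition}

\begin{lemma}[Merging]\label{lem:merge}
$\mathrm{Merge}(X,Y,\gamma)$ covers the Minkowski sum $X+Y$ with loss $2\gamma$. Each of its entries is dominated by the sum of an entry of $X$ and a \emph{mixture}, meaning a convex combination of two resampled entries of $Y$ whose values differ by at most $\delta$. If the values in $X+Y$ are at most $w$ and those in $Y$ are at most $w'$, the table and these witnesses take $O((1+w/\gamma)(1+w'/\delta))$ time to compute.
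\end{lemma}

\paragraph{Levels.} For each $(h,s,a)$, call one most likely successor $t^\circ$ \emph{heavy}, and call the other successors of positive probability \emph{light}. A light successor has probability at most $1/2$. So a history with $\ell^*=\lceil\log_2(1/\delta)\rceil$ light transitions has probability at most $\delta$. Our tables are indexed by the number $\ell$ of light transitions so far.

\begin{algo}[Level Tables]\label{alg:exp}
Let $T^{\ell^*}_h(s)$ be the tables of Lemma~\ref{lem:relax}, and let $T^\ell_{H+1}(s)=\{(0,0)\}$ for all $\ell$. For $\ell=\ell^*-1,\dots,0$, for $h=H,\dots,1$, and for each $s$ and $a$, put $q=1-p_{t^\circ}$ and do the following.
\begin{enumerate}
\item Build a balanced binary tree on the light successors. Leaf $t$ holds $p_tT^{\ell+1}_{h+1}(t)$. An inner node whose leaves have total probability $w$ merges its two children with step $\delta w$. Let $Y$ be the table at the root, or $\{(0,0)\}$ if $q=0$.
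\item Compute $\mathrm{Merge}\big(p_{t^\circ}T^\ell_{h+1}(t^\circ),\,Y,\,\delta\max(q,1/H)\big)$, add $(r,c)$ to every entry, and resample with step $\delta/H$.
\end{enumerate}
The table $T^\ell_h(s)$ keeps, at each value, the least cost over all actions.
\end{algo}

Write $D=\lceil\log_2S\rceil+1$. Neither the loss of these tables nor the price of removing their randomness grows linearly with $H$.

\begin{lemma}[Covering]\label{lem:cover}
For all $\ell,h,s$ we have $T_h^\ell(s)\subseteq\cK_h(s)$. Moreover, $T^0_1(s_0)$ covers $\cF_1(s_0)$ with loss $e^*+(2D\ell^*+3)\delta$.
\end{lemma}

\begin{lemma}[Extraction]\label{lem:extract}
Given $(v,z)\in T_1^0(s_0)$, one can compute in $\tO(HS/\delta+HS^2A)$ time a deterministic policy with cost at most $z$ and value at least $v-(D\ell^*+2)\delta$.
\end{lemma}

\begin{theorem}[Expectation]\label{thm:exp}
Expectation constraints have an additive scheme with running time $\tO(H^2S^2A\rmax/\epsilon+H^3SA\rmax^2/\epsilon^2)$.
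\end{theorem}

\begin{remark}[Form of the Policy]
The policy is an explicit decision tree with at most $H/\delta$ inner nodes. On leaving the tree, it follows one of just two Markov policies.
\end{remark}

\section{Almost Sure and Anytime Constraints}\label{sec:as}

In this section, we treat the criteria $F=c+\psi(\max_tz_t)$, where $t$ ranges over successors of positive probability. All successors share one remaining budget, so a Bellman update is a single sweep through sorted lists. Interpolation then allows a grid that is coarser by a factor of about $\sqrt H$.

\paragraph{Interpolated Tables.} Assume nonnegative rewards and integer costs with $|c|\le\bar c$, where $\bar c$ is a positive integer. Feasibility can be tested by backward induction, so we may assume that the instance is feasible and that $B$ is an integer with $|B|\le H\bar c$. We pay a bonus $\mu>0$ at time $H+1$. In the next two lemmas, values include this bonus.

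\begin{definition}[Interpolated Tables]\label{def:interp}
Fix $\delta\in(0,1/2]$. The grid points are $x_i=\mu(1+\delta)^i$ for $0\le i\le N$, where $N$ is least with $x_N\ge\mu+H\rmax$. Set $T_{H+1}(s,x_0)=0$ and $T_{H+1}(s,x_i)=3H\bar c$ for $i\ge1$. For $h\le H$, let $T_h(s,x_i)$ be
\begin{equation}\tag{IB}\label{eq:ib}
\min\Big\{c+\psi\big(\max_tT_{h+1}(t,d_t)\big):\ a\in[A],\ d_t\in[\mu,x_N],\ r+\sum_tp_td_t\ge x_i\Big\},
\end{equation}
rounded up to a multiple of $1/(4H)$. Extend each table linearly between grid points.
\end{definition}

These entries need not be costs of policies, and they bound the true optimum from neither side. However, the error decays very quickly as the demand decreases. Fix an integer $k\ge2$ and put
\[
\rho=e^{k^2\delta^2},\qquad R=6H\bar c,\qquad R_h=R\rho^{H+1-h}.
\]

\begin{lemma}[Near Optimism]\label{lem:opt}
For $(V,Z)\in\cF_h(s)$ and every grid point $x$,
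\[
T_h(s,x)\le Z+\frac{H+1-h}{4H}+R_h(x/V)^k.
\]
For $x=\mu$, the last term may be omitted.
\end{lemma}

\paragraph{Execution.} The policy remembers only a number $b$, equal to $B+1$ minus the cost paid so far. At $(h,s,b)$ it finds an index $i$ attaining
\[
\Phi_h(s,b)=\max_i\,x_i^k\big(b-T_h(s,x_i)\big),
\]
and it plays the action that attains \eqref{eq:ib} for $x_i$.

\begin{lemma}[Execution]\label{lem:exec}
Suppose the policy reaches $(h,s,b)$ and $\Phi_h(s,b)>0$. Then its cost from there is less than $b$, and its value $V$ from there satisfies $R_hV^k\ge\Phi_h(s,b)$.
\end{lemma}

\begin{theorem}[Almost Sure and Anytime]\label{thm:as}
Almost sure and anytime constraints have an additive scheme with running time $\tO(H^2S^2A\,\Gamma\rmax/\epsilon)$ and a relative scheme with running time $\tO(H^2S^2A\,\Gamma L/\epsilon)$. For arbitrary costs one may take $\Gamma=H$. For integer costs of magnitude at most $\bar c$ one may take $\Gamma=\sqrt{H\log(2H\bar c)}$.
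\end{theorem}

\section{Conclusions}

We answered the question of~\cite{M24} about faster approximation schemes. For general TSR criteria, the deterministic oracle complexity of additive approximation is $\Theta(H^{4.5}S^3A/\epsilon^2)$ throughout the range of Theorem~\ref{thm:lower}. Each of the three classical criteria is polynomially easier, and none of the speedups gives up exact feasibility.

\paragraph{Future Work.} Our lower bound does not cover randomized algorithms, and we do not claim that Theorems~\ref{thm:rel}, \ref{thm:exp} and~\ref{thm:as} are optimal. It would be especially interesting to know whether expectation constraints can be handled in $\mathrm{poly}(H,S,A)/\epsilon$ time.

\appendix

\section{Proofs for Section~\ref{sec:tsr}}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Since $\nu\le1$, there is a smallest scale $\sigma$ with $\sigma^2\ge\nu$. It satisfies $\sigma^2\le4\nu+1/H$. Round $\bar w$ down to a multiple $m$ of $\sigma$. Then
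\[
\sum_tp_t(w_t-m)^2=\nu+(\bar w-m)^2\le2\sigma^2.
\]
For each $t$, let $\rho_t\ge\sigma$ be the smallest scale with $|w_t-m|\le2\rho_t$. It exists because $|w_t-m|\le2$, and minimality gives $\rho_t\le\max(\sigma,|w_t-m|)$. Round $w_t$ down to a multiple $d_t$ of $\delta\rho_t^2$. Then $d_t\in[-1,1]$ and $|d_t-m|\le3\rho_t$, so $d_t\in\cD$. Moreover,
\[
\sum_tp_t(w_t-d_t)\le\delta\sum_tp_t\big(\sigma^2+(w_t-m)^2\big)\le3\delta\sigma^2.
\]
Let $u_{S+1}=0,u_S,\dots,u_1$ be the rounded partial sums produced by these demands. Their roundings lose at most $\delta\sigma^2$ in total. By Cauchy--Schwarz,
\[
|u_t|\le\sum_{t'}p_{t'}|w_{t'}-m|+4\delta\sigma^2\le\sqrt2\,\sigma+4\delta\sigma^2\le2\sigma.
\]
So every $u_t$ lies in $\cU$.

Evaluate $g$ of Definition~\ref{def:tsr} at $z_t=T_{h+1}(t,d_t)\le Z_t$. Since $\alpha$ is nondecreasing, downward induction on $t$ gives $G(t,u_t)\le g(t)$. The candidate for $u_1$ therefore costs at most $F(z_1,\dots,z_S)\le F(Z_1,\dots,Z_S)$. Its value is
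\[
r+m+u_1\ge r+\bar w-4\delta\sigma^2\ge r+\bar w-16\delta\nu-4\delta/H.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:total}}
\begin{proof}
We use downward induction on $h$. Since $\delta\le1/32$, we have $0\le\phi'\le1$ on $[0,1]$.

\paragraph{Base Case.} At time $H+1$ we have $V=Z=0$, and $T_{H+1}(s,v)=0$ for $v\le0$.

\paragraph{Inductive Step.} Decompose $(V,Z)$ as in \eqref{eq:ap}. Let $\bar V$ and $\nu'$ be the mean and variance of the $V_t$. Put $w_t=\phi(V_t)-e_{h+1}\in[-1,1]$. By the induction hypothesis, Lemma~\ref{lem:step} applies to these targets and the costs $Z_t$.

As $\phi$ is $1$-Lipschitz, $\nu\le\nu'$. As $\phi$ is quadratic with leading coefficient $16\delta$, we have $\bar w=\phi(\bar V)+16\delta\nu'-e_{h+1}$. Hence some candidate of cost at most $Z$ has value at least
\[
r+\phi(\bar V)-e_{h+1}-4\delta/H\ \ge\ \phi(r+\bar V)-e_h=\phi(V)-e_h.
\]
The inequality uses $r\ge0$ and $\phi'\le1$.
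\end{proof}

\subsection{Proof of Theorem~\ref{thm:add}}
\begin{proof}\
\paragraph{Correctness.} Following the minimizers behind a candidate gives an action and demands $d_t$. The candidate's cost is $F$ evaluated at the entries $T_{h+1}(t,d_t)$. Its value is at most $r+\sum_tp_td_t$, because we only round down. By induction, every finite $T_h(s,v)$ is the exact cost of a stored policy of value at least $v$. Thus any returned policy is feasible.

If the instance is feasible, apply Lemma~\ref{lem:total} to an optimal policy. It gives $v\in\cG$ with $T_1(s_0,v)\le B$ and
\[
v\ge\phi(V^*)-4\delta-\delta\ge V^*-37\delta\ge V^*-\bar\epsilon.
\]

\paragraph{Complexity.} Scale $\sigma$ has $O(1/\sigma)$ frames. Each has $|\cU|=O(S/(\delta\sigma))$ and $|\cD|=\sum_{\rho\ge\sigma}O(1/(\delta\rho))=O(1/(\delta\sigma))$. One triple $(h,s,a)$ therefore takes
\[
\sum_\sigma O\big(S^2/(\delta^2\sigma^3)\big)=O(H^{1.5}S^2/\delta^2)
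\]
time. Step~2 buckets the candidates and takes suffix minima, in time linear in their number plus $|\cG|=O(H/\delta)$. The total is $O(H^{2.5}S^3A/\delta^2)$, and $1/\delta=O(H\rmax/\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rel}}
\begin{proof}
Put $v_0=p_{\min}^Hr_{\min}$. Every positive value, and every positive term $p_tV_t$ in \eqref{eq:ap}, is at least $v_0$. Let $\mathcal R_\eta$ consist of $0$ and the numbers $(v_0/4)(1+\eta)^i\le H\rmax$ with $i\ge0$. It has $O(HL/\eta)$ elements for $\eta\le1$.

Set $\delta=\epsilon/(4H)$. Run Algorithm~\ref{alg:tsr} without normalization and with a single frame: $m=0$, $\cG=\cD=\mathcal R_\delta$ and $\cU=\mathcal R_{\delta/S}$. Partial sums are rounded down to $\cU$, and successors with $p_t=0$ are skipped. We make two further changes. After computing $G(t,\cdot)$, lower $G(t,0)$ to $\min_uG(t,u)$. Try a pair $(u,d)$ only if $u=0$, or $d=0$, or $\delta/S\le u/(p_td)\le S/\delta$.

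\paragraph{Correctness.} As before, finite entries are exact costs of policies that meet their demands. We show by downward induction that $T_h(s,v)\le Z$ whenever $(V,Z)\in\cF_h(s)$, $v\in\cG$ and $v\le Ve^{-3\delta(H+1-h)}$. This is clear at time $H+1$.

For $h\le H$, use \eqref{eq:ap} and round $V_te^{-3\delta(H-h)}$ down to $d_t\in\cG$. This loses a factor of at most $1+\delta$. Now form the partial sums for $t=S,\dots,1$. If a pair $(u,d_t)$ is not allowed, replace the smaller of $u$ and $p_td_t$ by zero. This loses a factor of at most $1+\delta/S$ in their sum, and rounding the sum loses another such factor. These rounding bounds are valid because, inductively, each number being rounded is zero or at least $e^{-\epsilon}v_0\ge v_0/4$.

The replacements preserve the cost bound, since $T_{h+1}(t,0)\le Z_t$ and $G(t+1,0)\le G(t+1,u)$. So the monotonicity argument of Lemma~\ref{lem:step} gives a candidate of cost at most $Z$. The step loses a factor of at most $(1+\delta)(1+\delta/S)^{2S}\le e^{3\delta}$ in value, which completes the induction. One more rounding at the root leaves value at least $e^{-4\delta H}V^*\ge(1-\epsilon)V^*$.

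\paragraph{Complexity.} Each nonzero $u$ is paired with $O(\delta^{-1}\log(S/\delta))$ demands, and $u=0$ with $|\cD|$ demands. Each $(h,s,a,t)$ thus takes $\tO(HLS/\delta^2)$ time, for a total of $\tO(H^4S^3AL/\epsilon^2)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
All implicit constants are absolute, and $H$ is large. Put
\[
n=\lfloor H/3\rfloor,\qquad k=\lfloor(S-1)/4\rfloor,\qquad\sigma=\sqrt n/4,\qquad\gamma=\frac{72\epsilon}{nk},\qquad B=n/2.
\]
The assumptions on $\epsilon$ give $2^{-n}\le\epsilon$, $\gamma\le1$ and $k\gamma=O(\sigma/k)$.

\paragraph{Instance.} State $1$ is the \emph{exit}. States $2,\dots,4k+1$ are \emph{walk states}, and $s_0=2$. At times $h\le n$ all rewards are zero. At these times, every action in a walk state leads to the exit with probability $1/n$ and otherwise to a walk state. We choose the walk-to-walk probabilities within $1/(100kn^2)$ of $(1-1/n)/(4k)$, and distinct over all tuples $(h,s,a,t)$. In every other case the state stays fixed with probability one.

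At times $n+1,\dots,3n$, action $1$ has rewards $1,\dots,1$ ($n$ times) and then $2^{-1},\dots,2^{-n}$. All remaining rewards are zero. Thus for any $z\in[0,n]$, a policy can collect a total in $[z-2^{-n},z]$ after time $n$. We call this \emph{spending} $z$.

Let $\tau(p)$ be $n+3$ times the number of walk-to-walk probabilities that are at most $p$. Define
\[
\beta(p,z)=\tau(p)+pz,\qquad c_h(s,a)=r_h(s,a)-\sum_t\tau(P_h(t\mid s,a)).
\]
With $\alpha_0(x,y)=x+y$, the offsets $\tau$ cancel and every policy's cost equals its value. The scheme therefore returns a policy of value at most $B$. Let $Q\subset\mathbb R^2$ be the set of points at which it evaluated $\alpha_0$.

\paragraph{Second Criterion.} Let $b(x,y)$ be the minimum of $\gamma$ and the $\ell_\infty$ distance from $(x,y)$ to $Q\cup(\{0\}\times\mathbb R)$. We call it the \emph{discount}, and set $\alpha_1=\alpha_0-b$. Since $b$ is $1$-Lipschitz in each argument, $\alpha_1$ is nondecreasing, and so is the resulting $F$. Also $\alpha_1(\beta(0,\cdot),y)=y$. Hence $(\alpha_1,\beta)$ is TSR.

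The two criteria agree on $Q$, so the scheme returns the same policy for both. We show that if $|Q|<c_0H^{4.5}S^3A/\epsilon^2$, then $V^*\ge B+2\epsilon$ under $\alpha_1$. This is a contradiction.

\paragraph{Random Policy.} Independently for each $h\le n$, draw a uniform action and a vector $\xi$. The coordinates $\xi_{2k+2},\dots,\xi_{4k+1}$ are independent and uniform on $[-\sigma,\sigma]$, and $\xi_t=-\xi_{t+2k}$ for $2\le t\le2k+1$. Each outcome defines a deterministic policy as follows.

The policy plays the drawn actions and carries a budget $z$, initially $B$. Consider a history at a walk state at time $h\le n$. It is \emph{active} if $|z-B|\le n/4$. If it is not active, replace $\xi$ by zero for this history. Give walk successor $t$ the budget $z_t=z+\xi_t$. Evaluate $g(S),\dots,g(2)$ on these budgets using $\alpha_1$, and let $\Delta\in[0,4k\gamma]$ be the sum of the discounts incurred. Give the exit the budget
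\[
z_1=z+n\Big(\Delta-\sum_{t=2}^{4k+1}p_t\xi_t\Big).
\]
The budget does not change in the exit, and it is spent after time $n$.

Since $\sum_t\xi_t=0$, our choice of probabilities gives $|\sum_tp_t\xi_t|\le1/n$. So $|z_1-z|\le289$, and all budgets lie in $[0,n]$. By construction $\sum_tp_tz_t=z+\Delta$, and hence $F$ evaluated at the successor budgets is at most $z$. Spending $z$ also costs at most $z$, because $\alpha_1\le\alpha_0$. By backward induction and monotonicity, the policy's cost from each history is at most its budget. The policy is therefore feasible.

Each walk step raises the expected budget by $\Delta$. Averaging over the draws and the trajectory, the policy's value is at least
\begin{equation}\label{eq:gain}
B+\E\Big[\sum_h\Delta_h\Big]-2^{-n}.
\end{equation}

\paragraph{Counting Discounts.} The state-action sequence up to time $n$ is independent of the vectors $\xi$. Condition on it, and suppose it is in a walk state at time $h$. Let $W_h$ be $B$ plus the $h-1$ originally drawn increments along this sequence. These increments are independent and uniform on $[-\sigma,\sigma]$. An inactive history stays inactive, so an active history has budget $W_h$.

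By Kolmogorov's inequality, the walk leaves $[B-n/4,B+n/4]$ with probability at most $(n\sigma^2/3)/(n/4)^2=1/3$. So at each time $h\le n$, the trajectory is at an active history with probability at least $\frac23(1-1/n)^n\ge\frac16$. For $h>n/2$, the density of $W_h$ is $O(1/(\sigma\sqrt n))=O(1/n)$. This follows from Fourier inversion and $\int|\sin x/x|^j\,dx=O(j^{-1/2})$ for $j\ge2$.

Along the trajectory, count the evaluations $g(t)=\alpha_1(x,y)$ at active histories with $n/2<h\le n$ and $2k+2\le t\le3k+1$. Their expected number is at least $nk/12$. Each has $x\ge n+3$. So it earns the full discount $\gamma$ unless it is \emph{blocked}, meaning that $(x,y)$ is within distance $\gamma$ of a point of $Q$.

Fix $(x_0,y_0)\in Q$. We have $x\in[\tau(p_t),\tau(p_t)+n]$, and these intervals are at distance at least $3$ from each other for different $(h,s,a,t)$. Thus $(x_0,y_0)$ can block evaluations for only one such tuple. The trajectory plays $(s,a)$ at time $h$ with probability $O(1/(kA))$. Condition on a state-action sequence that does so, and on the coordinates $\xi_{t+2},\dots,\xi_{4k+1}$ drawn at time $h$. The variables $W_h,\xi_{t+1},\xi_t$ remain independent, and blocking restricts them in turn.
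\begin{enumerate}
\item Up to an error of $4k\gamma$, we have $y=\sum_{j=t+1}^{4k+1}\big(\tau(p_j)+p_j(W_h+\xi_j)\big)$. The sum has at least $k$ terms, so the coefficient of $W_h$ is $\Omega(1)$. Also $|p_{t+1}\xi_{t+1}|=O(\sigma/k)$. Hence $W_h$ must lie in a fixed interval of length $O(\sigma/k+k\gamma)=O(\sigma/k)$. This has probability $O(\sigma/(kn))$.
\item Given $W_h$, the number $g(t+2)$ is fixed. So $y$ is within $\gamma$ of a constant plus $p_{t+1}\xi_{t+1}$. Thus $|y-y_0|\le\gamma$ has probability $O(k\gamma/\sigma)$.
\item Given $W_h$ and $\xi_{t+1}$, the number $x$ is a constant plus $p_t\xi_t$. Thus $|x-x_0|\le\gamma$ has probability $O(k\gamma/\sigma)$.
\end{enumerate}
Multiplying, one point of $Q$ blocks $O(\gamma^2/(An\sigma))$ counted evaluations in expectation.

Now $An^2k\sigma/\gamma^2=\Theta(H^{4.5}S^3A/\epsilon^2)$. So for small enough $c_0$, at most $nk/24$ counted evaluations are blocked in expectation. Then $\E[\sum_h\Delta_h]\ge\gamma nk/24=3\epsilon$. By \eqref{eq:gain}, some outcome of the draws is a feasible deterministic policy of value at least $B+2\epsilon$.
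\end{proof}

\section{Proofs for Section~\ref{sec:exp}}

\subsection{Technical Lemmas}

\begin{lemma}[Rounding Segments]\label{lem:round}
Suppose we are given finitely many segments in the value-cost plane and a point on each. Suppose the endpoints of each segment differ in value by at most $\delta$. In linear time we can replace every point by an endpoint of its segment, so that the total cost does not rise and the total value falls by at most $\delta$.
\end{lemma}
\begin{proof}
If two points are interior, some nonzero change of their two mixing weights preserves the total cost. Orient it so that the total value does not fall, and follow it until one point reaches an endpoint. Repeat. If one interior point remains, move it to its cheaper endpoint.
\end{proof}

Let $c_+$ and $c_{\max}$ be the least and greatest positive costs after preprocessing. Put $\lambda_i=(1+\delta)^i\delta/(Hc_{\max})$, and let $U$ be least with $\lambda_U>1/c_+$. The preprocessed costs have polynomial bit length, so $U$ is polynomial in the input length and $1/\delta$. Hence $\log U=\tO(1)$, and any $\lambda_i$ can be computed in $\tO(1)$ time by repeated squaring. Define
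\[
G_{h,s}(\lambda)=\max_{(V,Z)\in\cF_h(s)}(V-\lambda Z)=\max_a\Big(r-\lambda c+\sum_tp_tG_{h+1,t}(\lambda)\Big).
\]
For $\lambda\ge0$, this function is nonincreasing and takes values in $[0,1]$. Backward induction finds a deterministic Markov policy $\pi_i$ that attains $G_{h,s}(\lambda_i)$ at all $(h,s)$.

\begin{lemma}[Multipliers]\label{lem:mult}
Write $G=G_{h,s}$.
(a) $G(\lambda_0)\ge V-\delta$ for all $(V,Z)\in\cF_h(s)$.
(b) $\pi_U$ has cost zero, and $G$ is constant on $[\lambda_U,\infty)$.
(c) $G(\lambda_{i+1})\ge G(\lambda_i)-\delta$.
\end{lemma}
\begin{proof}
Part (a) holds because $\lambda_0Z\le\delta$. For (b), at $\lambda\ge\lambda_U$ an action of positive cost has negative Lagrangian value, while $G\ge0$. For (c), the pair $(V,Z)$ of $\pi_i$ has $\lambda_iZ\le V\le1$. So its Lagrangian value falls by at most $\delta$ from $\lambda_i$ to $\lambda_{i+1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relax}}
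\begin{proof}\
\paragraph{Dual Estimates.} We compute nonincreasing estimates $\hat G_{h,s}(i)$ of $G_{h,s}(\lambda_i)$ for $0\le i\le U$. Compute them exactly at $0$ and $U$. Then call the following procedure on $[0,U]$, with all pairs $(h,s)$ active.

A call on $[i,j]$ returns at once if $j-i\le1$ or no pair is active. Otherwise it \emph{freezes} each active pair with $\hat G(i)-\hat G(j)\le\delta$. A frozen pair gets the constant estimate $\hat G(j)$ on the interior of $[i,j]$, and it is inactive in all descendant calls. For the other active pairs, in decreasing order of $h$, the call evaluates the Bellman equation at the midpoint index, using the successors' estimates at that index. It clips the result to $[\hat G(j),\hat G(i)]$. It then recurses on both halves. In a depth-first execution, one array indexed by $(h,s)$ gives constant-time access to the estimates needed.

We claim that estimates assigned at recursion depth $d\ge1$ have error at most $d\delta$. By induction, the endpoint estimates have error at most $(d-1)\delta$. Since $G$ is monotone, its values on the interval lie in
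\[
[\hat G(j)-(d-1)\delta,\ \hat G(i)+(d-1)\delta].
\]
This proves the claim for frozen pairs. It also shows that clipping preserves an error bound of $d\delta$. The Bellman equation does not increase the maximum error, so downward induction on $h$ proves the claim for the other pairs. All errors are thus at most $e=\delta\lceil\log_2U\rceil$.

Each $\hat G_{h,s}$ is nonincreasing with values in $[0,1]$. So a pair survives freezing in at most $1/\delta$ calls of each depth. The total time is $\tO(HS^2A/\delta)$, and each $\hat G_{h,s}$ has $\tO(1/\delta)$ constant pieces.

\paragraph{Primal Tables.} Fix $(h,s)$. Its table contains $(0,0)$. For each positive multiple $v$ of $\delta$ with $v\le\hat G(0)-e$, it also contains $(v,z(v))$, where
\[
z(v)=\max\Big\{0,\ \max_i\frac{v+\delta+e-\hat G(i)}{\lambda_i}\Big\}.
\]
Only the first index of each constant piece matters, so the table takes $\tO(1/\delta^2)$ time.

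By separation, $(v,z)\in\cK_h(s)$ exactly when $z\ge0$ and $v-\lambda z\le G(\lambda)$ for all $\lambda\ge0$. This holds for $(0,0)$. For another entry and $\lambda\le\lambda_0$, it follows from $v\le G(\lambda_0)$. For $\lambda>\lambda_0$, take the largest $i\le U$ with $\lambda_i\le\lambda$. Lemma~\ref{lem:mult}(b,c) gives
\[
v-\lambda z(v)\le v-\lambda_iz(v)\le G(\lambda_i)-\delta\le G(\lambda).
\]

Finally, take $(V,Z)\in\cF_h(s)$, and round $V-\delta-2e$ down to a multiple $v$ of $\delta$. If $v\le0$, use the entry $(0,0)$. Otherwise $v\le\hat G(0)-e$ by Lemma~\ref{lem:mult}(a). Also $v+\delta+e-\hat G(i)\le V-G(\lambda_i)\le\lambda_iZ$ for every $i$, so $z(v)\le Z$. The loss is at most $e^*=2\delta+2e$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:merge}}
\begin{proof}
Each resampling loses at most $\gamma$, and $\tilde Y\le Y$. This gives the covering claim. A point of a lower convex envelope is a convex combination of two entries from the same window, which gives the witnesses.

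There are $O(1+w'/\delta)$ windows, and their envelopes take linear time in total. The $(\min,+)$-convolution of an arbitrary sequence with a convex sequence, including minimizers, can be computed in time linear in their total length (\cite{SMAWK}; see~\cite[Lemma~2]{Vaughn} for this form). Each window therefore takes $O(1+w/\gamma)$ time. We finish by taking minima over windows and then suffix minima.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
For any nonempty set $I$ of successors of positive probability, $\sum_{t\in I}p_t\cK_{h+1}(t)$ is convex and contains all pairs dominated by its members. By induction and Lemma~\ref{lem:merge}, it contains the merged table for $I$. By \eqref{eq:ap}, $(r,c)+\sum_tp_t\cK_{h+1}(t)\subseteq\cK_h(s)$. This proves the first claim. It also shows that the values in the table for $I$ are at most $\sum_{t\in I}p_t$.

Put $\eta_\ell=e^*+2\delta D(\ell^*-\ell)$. We show that $T_h^\ell(s)$ covers $\cF_h(s)$ with loss $\eta_\ell+3\delta(H+1-h)/H$.

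\paragraph{Base Cases.} For $h=H+1$ the table is exact. For $\ell=\ell^*$, use Lemma~\ref{lem:relax}.

\paragraph{Inductive Step.} Fix an action. The tree has at most $D-1$ layers of inner nodes, each of total probability at most $q$. So its merges lose at most $2\delta q(D-1)$. The last merge loses at most $2\delta(q+1/H)$, and the final resampling loses at most $\delta/H$. Adding the losses of the successor tables, weighted by probability, gives at most
\[
(1-q)\eta_\ell+q\eta_{\ell+1}+\frac{3\delta(H-h)}H+2\delta Dq+\frac{3\delta}H=\eta_\ell+\frac{3\delta(H+1-h)}{H}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extract}}
\begin{proof}\
\paragraph{Building the Tree.} We maintain a partial policy and a sum of terms. Each term is attached to a history and weighted by that history's probability. It is either the pair $(r,c)$ of an action already fixed, a table entry, or a mixture. Initially the only term is $(v,z)$, attached to the initial history.

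To \emph{expand} an entry, replace it by its stored witness.
\begin{itemize}
\item An entry of $T^\ell_h(s)$ fixes the action at its history, and becomes $(r,c)$ plus an entry of the last merge.
\item An entry of a merge becomes an entry of its first argument plus a mixture.
\item A resampled entry becomes the entry it came from.
\item An entry of $p_tT^{\ell'}_{h+1}(t)$ becomes an entry of $T^{\ell'}_{h+1}(t)$, attached to the history extended by $t$.
\end{itemize}
Expansion never lowers the total value or raises the total cost. Distinct entries and mixtures govern disjoint sets of continuations, so no action is fixed twice.

An entry of $T_h^\ell(s)$ is left unexpanded if $h=H+1$ or its history has probability at most $\delta$. We call that history a \emph{leaf}. Every history that reaches level $\ell^*$ is a leaf, so relaxed tables are never expanded.

Expand until only fixed actions, leaves and mixtures remain. Apply Lemma~\ref{lem:round} to all current mixtures at once. They become entries, the total cost does not rise, and the total value falls by at most $\delta$. Repeat. A mixture present in round $j+1$ arises from expanding a mixture rounded in round $j$. A chain of such mixtures has at most $D$ members on each level, so there are at most $D\ell^*$ rounds.

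At each time step, fewer than $1/\delta$ histories have probability above $\delta$. Thus at most $H/\delta$ actions are fixed, and each creates $O(S)$ terms. This stage takes $O(HS/\delta)$ time.

\paragraph{Completing the Leaves.} Let $(v',z')$ be the weighted sum of the leaf entries. Let $(v_i,z_i)$ be the weighted sum of the pairs obtained by running $\pi_i$ from every leaf. The weights sum to one, and the leaf entries lie in the sets $\cK_h(s)$. Hence $z'\ge0$, and
\begin{equation}\label{eq:lag}
v'-\lambda_iz'\le v_i-\lambda_iz_i\qquad\text{for all }i.
\end{equation}
If $z_0\le z'$, use $\pi_0$ at every leaf. Lemma~\ref{lem:mult}(a) gives $v_0\ge v'-\delta$.

Otherwise $z_0>z'\ge0=z_U$, and binary search finds $i$ with $z_i>z'\ge z_{i+1}$. This takes $\tO(1)$ backward inductions and passes over the leaves. Take the convex combination of $(v_i,z_i)$ and $(v_{i+1},z_{i+1})$ that has cost $z'$, and call its value $w$. Optimality of $\pi_i$ gives $v_i-v_{i+1}\ge\lambda_i(z_i-z_{i+1})$. Therefore
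\[
\lambda_i(z'-z_{i+1})\le w-v_{i+1}\le1.
\]
Applying \eqref{eq:lag} at $i+1$ yields
\[
v'\le v_{i+1}+(1+\delta)\lambda_i(z'-z_{i+1})\le w+\delta.
\]
The pair $(w,z')$ is a sum over the leaves of points on segments, each joining the weighted pairs of $\pi_i$ and $\pi_{i+1}$. A leaf is terminal or has weight at most $\delta$, so Lemma~\ref{lem:round} applies. It assigns one of the two policies to each leaf, with total cost at most $z'$ and total value at least $v'-2\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\begin{proof}\
\paragraph{Correctness.} Apply Lemma~\ref{lem:extract} to the entry of $T^0_1(s_0)$ of largest value among those of cost at most $B$. By Lemma~\ref{lem:cover}, such an entry exists, and the resulting feasible policy has value at least $V^*-e^*-(3D\ell^*+5)\delta$. The loss is $\tO(\delta)$. So it is at most $\bar\epsilon$ for some $\delta\le\bar\epsilon$ with $1/\delta=\tO(1/\bar\epsilon)$.

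\paragraph{Complexity.} Fix $(\ell,h,s,a)$. By Lemma~\ref{lem:merge}, a tree node of probability $w$ takes $O(\delta^{-1}(1+w/\delta))$ time. The whole tree thus takes $O(S/\delta+D/\delta^2)$ time. The last merge takes
\[
O\Big(\frac{1+q/\delta}{\delta\max(q,1/H)}\Big)=O(H/\delta+1/\delta^2)
\]
time, and the final resampling takes $O(H/\delta)$. Including Lemmas~\ref{lem:relax} and~\ref{lem:extract}, the total is $\tO\big(HSA(S/\delta+H/\delta+1/\delta^2)\big)$. Since $H\le1/\delta=\tO(H\rmax/\epsilon)$, the stated bound follows.
\end{proof}

\section{Proofs for Section~\ref{sec:as}}

\subsection{Technical Lemmas}

By induction, each $T_h(s,\cdot)$ is nondecreasing with values in $[-H\bar c,4H\bar c+1]$. Every policy cost $Z$ is at least $-H\bar c$, and every reachable $b$ is at most $2H\bar c+1\le3H\bar c$. Consequently,
\begin{equation}\label{eq:range}
T_h(s,x)-Z\le R\qquad\text{and}\qquad b-T_h(s,x)\le R.
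\end{equation}
For $d\in[\mu,x_N]$, let $X_d$ be the random variable with mean $d$ supported on the adjacent grid points around $d$. Linear interpolation means that $T_h(s,d)=\E\,T_h(s,X_d)$.

\begin{lemma}[Moments]\label{lem:mom}
$\E X_d^k\le\rho d^k$ and $\E X_d^{-k}\le\rho d^{-k}$.
\end{lemma}
\begin{proof}
The variable $Y=X_d/d-1$ has mean zero and lies in an interval of length at most $\delta\le1/2$. Hence $|\ln(1+Y)-Y|\le\delta^2$. Hoeffding's lemma gives $\E(1+Y)^{\pm k}\le\exp(k\delta^2+k^2\delta^2/8)$, which is at most $\rho$ since $k\ge2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}
\begin{proof}
We use downward induction on $h$. If $x\ge V$, the main inequality follows from \eqref{eq:range}.

\paragraph{Base Case.} At time $H+1$ we have $(V,Z)=(\mu,0)$. So $x\ge V$, and $T_{H+1}(s,\mu)=Z$.

\paragraph{Inductive Step.} Decompose $(V,Z)$ as in \eqref{eq:ap}. Raising all successor costs by at most $y\ge0$ raises $F$ by at most $y$. For $x=\mu$, the demands $d_t=\mu$ are allowed in \eqref{eq:ib}, and the stronger bound follows by induction.

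For $x<V$, take $d_t=\max(\mu,V_tx/V)$. These demands are allowed, because $r+\sum_tp_td_t\ge r+(V-r)x/V\ge x$. We claim that
\[
T_{h+1}(t,d_t)\le Z_t+\frac{H-h}{4H}+\rho R_{h+1}(x/V)^k.
\]
If $d_t=\mu$, this follows from the stronger bound. Otherwise, average the induction hypothesis over $X_{d_t}$ and apply Lemma~\ref{lem:mom}. Now substitute into \eqref{eq:ib}. Since $\rho R_{h+1}=R_h$ and rounding adds at most $1/(4H)$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exec}}
\begin{proof}
We use downward induction on $h$.

\paragraph{Base Case.} At time $H+1$, the terms with $i\ge1$ are nonpositive because $b\le3H\bar c$. So $\Phi_{H+1}(s,b)=\mu^kb$ with $0<b\le R$. The cost is $0$ and the value is $\mu$, as required.

\paragraph{Inductive Step.} Let $x$ be the grid point chosen by the policy, and let $a$ and $(d_t)$ attain \eqref{eq:ib}. Put $\theta=b-T_h(s,x)\in(0,R]$ and $b'=b-c$. Since entries are rounded up,
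\[
b'\ge\theta+\psi\big(\max_tT_{h+1}(t,d_t)\big).
\]
In the anytime case this gives $b'>0$. In both cases, every successor $t$ satisfies
\[
\theta\le\E\big[b'-T_{h+1}(t,X_{d_t})\big]\le\Phi_{h+1}(t,b')\,\E X_{d_t}^{-k}.
\]
By Lemma~\ref{lem:mom}, $\Phi_{h+1}(t,b')\ge\theta d_t^k/\rho>0$. So by induction, the continuation from $t$ has cost less than $b'$ and value at least $d_t(\theta/R_h)^{1/k}$. The cost from $(h,s)$ is therefore less than $c+b'=b$. Since $r\ge0$ and $\theta\le R_h$,
\[
V\ge\Big(r+\sum_tp_td_t\Big)(\theta/R_h)^{1/k}\ge x(\theta/R_h)^{1/k}.
\]
Thus $R_hV^k\ge x^k\theta=\Phi_h(s,b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:as}}
\begin{proof}
Fix $\eta\in(0,1]$ and let $W=V^*+\mu$. We first find a feasible policy whose value, including the bonus, is at least $e^{-\eta}W$.

\paragraph{Integer Costs.} Put $k=\lceil3\ln(8R^2)/\eta\rceil$ and $\delta=1/\lceil\sqrt{6Hk/\eta}\,\rceil$. Then $\delta\le\eta/3$ and $1/\delta=O(\sqrt{H\log(2H\bar c)}/\eta)$.

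Let $y=W(4R_1)^{-1/k}$. Let $x$ be the largest grid point that is at most $y$, or $\mu$ if there is none. Then $x\ge y/(1+\delta)$. Lemma~\ref{lem:opt}, applied to an optimal policy, gives $T_1(s_0,x)\le B+1/2$. Hence $\Phi_1(s_0,B+1)\ge x^k/2$.

By Lemma~\ref{lem:exec}, our policy costs less than $B+1$. Its cost is an integer, so it is feasible. Its value is at least
\[
x(2R_1)^{-1/k}\ge\frac{W(8R_1^2)^{-1/k}}{1+\delta}\ge W\exp\Big(-\frac{\ln(8R^2)}k-2Hk\delta^2-\delta\Big)\ge e^{-\eta}W.
\]

\paragraph{Arbitrary Costs.} Take $\delta=\eta/(H+1)$. In Definition~\ref{def:interp}, allow only grid points as demands, replace $3H\bar c$ by $\infty$, and do not round costs. Every finite $T_h(s,x)$ is then the cost of a policy of value at least $x$, obtained by following the minimizers.

For $(V,Z)\in\cF_h(s)$, we have $T_h(s,x)\le Z$ whenever $x=\mu$ or $x\le V(1+\delta)^{-(H+1-h)}$. This follows by induction. Take $d_t$ to be the largest grid point that is at most $V_t(1+\delta)^{-(H-h)}$, or $\mu$ if there is none. These demands satisfy $r+\sum_tp_td_t\ge x$. So the largest grid point $x$ with $T_1(s_0,x)\le B$ is at least $W(1+\delta)^{-(H+1)}\ge e^{-\eta}W$.

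\paragraph{Complexity.} Fix $(h,s,a)$. Let $f_t(b)$ be the largest allowed demand $d$ with $T_{h+1}(t,d)\le b$, or $-\infty$ if there is none. In both variants, $f_t$ is nondecreasing, right-continuous and piecewise linear, with at most $N+1$ breakpoints.

For this action, the minimum in \eqref{eq:ib} equals $c+\psi(b_i)$. Here $b_i$ is the least $b$ with $r+\sum_tp_tf_t(b)\ge x_i$, or $\infty$ if there is none, and the minimizing demands are $f_t(b_i)$. Merge the sorted breakpoint lists and sweep through them, maintaining the slope and intercept of the sum. This finds all $b_i$ and the demands in $\tO(SN)$ time. The total time is $\tO(HS^2AN)$, where
\[
N=O\big(\Gamma\eta^{-1}\log(2+H\rmax/\mu)\big).
\]

\paragraph{The Two Schemes.} Without the bonus, the policy has value at least $V^*-\eta(V^*+\mu)$.

For the additive scheme, apply the above to the normalized instance with $\mu=1$ and $\eta=\bar\epsilon/2$. The loss is at most $\bar\epsilon$, and $N=O(\Gamma/\bar\epsilon)=O(\Gamma H\rmax/\epsilon)$.

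For the relative scheme, take $\mu=p_{\min}^Hr_{\min}$ and $\eta=\epsilon/2$. If $V^*=0$, every feasible policy is optimal. Otherwise $V^*\ge\mu$, so the loss is at most $\epsilon V^*$. Here $N=O(\Gamma HL/\epsilon)$.
\end{proof}

\end{document}
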